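\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\spn}{span}

\title{Sharp Bag Sizes for Rank Recovery and Optimal Maximum Entropy Learning from Multi-Instance Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A common model for multi-instance data draws the instances of each bag from a member of one unknown maximum entropy family of small dimension $r$. Existing guarantees for learning this family require the bags to grow. We show that bounded bags suffice and determine how large they must be. For every family with continuously differentiable features and every compactly supported law of the bag parameters, $2r$ instances per bag identify the rank, and $2r+1$ identify the family and the law. For a generic law, $r+1$ instances are enough. From the last two thresholds on, the family is a Lipschitz function of the bag distribution. Consequently, a confidence-constrained rank minimization recovers the rank exactly and estimates the family at the minimax rate. This rate cannot be improved even if all bag parameters are revealed. The thresholds are sharp: identification can fail with $2r$ instances, and with $r$ instances there is a family that cannot be learned at any polynomial rate under any continuous mixing density. For generic Fourier-based families in dimension $d$, the sufficient bag sizes hold with $\lceil r/d\rceil$ in place of $r$.
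\end{abstract}

\section{Introduction}
Many datasets arrive in bags: the conformations of a molecule, the patches of an image, the cells of a patient. A natural summary of a bag is the distribution that generated its instances. When a bag is small, that distribution can be estimated only with the help of structure shared with the other bags.

Behmardi, Briggs, Fern, and Raich \cite{bbfr} model this structure by maximum entropy (ME) densities whose parameter matrix has low rank. Equivalently, all bags use the same few unknown features. Their confidence-constrained maximum entropy (CME) method minimizes the rank over a confidence set, and they study exact rank recovery by simulation. The confidence set is centered at the maximum likelihood estimates of the individual bags, and its radius comes from a large-bag expansion. Qiu, Dai, and Zhu \cite{qdz} learn such a family from principal components of log-densities, with convergence rates for training bags of diverging size. The case that motivates sharing is the opposite one. The Musk1 data used in \cite{bbfr} average fewer than five instances per bag. With bounded bags, each bag brings a parameter that cannot be estimated consistently \cite{ns}, and it is not clear that any number of bags determines the features or even their number.

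Bounded bags are well understood when only finitely many distributions occur. Vandermeulen and Scott \cite{vs} show that $2M-1$ instances identify a mixture of $M$ arbitrary components, that $2M$ instances distinguish it from every finite mixture, and that both numbers are sharp. Smaller bags suffice under linear independence \cite{amr,vsa}, and inverse bounds are available for finite mixtures of a known kernel \cite{wn}. These results do not cover a continuum of bag distributions. Work on continuous latent variables typically assumes injectivity conditions \cite{hs}, observed auxiliary variables \cite{ivae}, or a structured recognition model \cite{rpm}. Closest to our setting, Bergenstr{\aa}hle, Yeung-Levy, and Lundberg \cite{byl} prove that four instances determine a population that satisfies a completeness condition. They point out that identification supplies no rate.

In this paper, we determine the bag size needed to learn a shared ME family when the features, the base density, the rank, and the law of the bag parameters are all unknown. The answer depends on the rank $r$. It does not depend on the number of distinct bag distributions or on the size of the feature dictionary.

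The contributions are as follows: $1)$ we prove sharp identification thresholds $2r$, $2r+1$, and $2r+2$ that hold for every mixing law, $2)$ we show that $r+1$ instances identify every family under a generic mixing law, $3)$ we prove a Lipschitz inverse bound for the family at these same bag sizes, $4)$ we give a version of CME that recovers the rank exactly and attains the minimax rate with bounded bags, for random or fixed bag parameters, and $5)$ we show that $r$ instances do not allow any polynomial rate. To our knowledge, these are the first exact rank recovery and optimal rate guarantees for this model with bags of bounded size.

\section{Problem statement}\label{se:problem}
Let $\X=[0,1]^d$ with Lebesgue measure. A \emph{model of order $r$} is a triple $\theta=(\psi_0,\psi,\pi)$, where $\psi_0:\X\to\R$ and $\psi:\X\to\R^r$ are of class $C^1$, and the \emph{mixing law} $\pi$ is a compactly supported probability measure on $\R^r$. It defines the ME densities
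\begin{equation}\label{eq:me}
p_\beta(z)=\exp\big(\psi_0(z)+\beta^T\psi(z)-Z(\beta)\big),
\end{equation}
where $Z(\beta)$ is the normalizing constant. The \emph{population} $\Pi_\theta$ is the law of $p_\beta$ when $\beta\sim\pi$.

We observe $N$ independent bags $X_1,\ldots,X_N$. Bag $i$ has an unobserved parameter $\beta_i$ and consists of $n$ i.i.d.\ instances from $p_{\beta_i}$. Larger bags can be truncated to $n$ instances. The $\beta_i$ are independent, and $\pi$ is the average of their laws. This covers i.i.d.\ parameters. It also covers fixed parameters as in \cite{bbfr}, in which case $\pi$ is their empirical distribution. The average density of a bag $x=(x_1,\ldots,x_n)$ is
\begin{equation}\label{eq:bag}
f_\theta(x)=\int\prod_{j=1}^n p_\beta(x_j)\,d\pi(\beta).
\end{equation}

A model is \emph{reduced} if $1,\psi_1,\ldots,\psi_r$ are linearly independent and $\pi$ is not concentrated on an affine hyperplane. Any other model has the same population as a reduced model of smaller order. Let
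\[
V_\theta=\spn\{1,\psi_1,\ldots,\psi_r\}.
\]
For a reduced model, $V_\theta$ is spanned by the constants and the log-ratios of densities in the support of $\Pi_\theta$. The population therefore determines $r$, which we call the \emph{rank}, and the affine space $\psi_0+V_\theta$, which we call the \emph{family}. In \cite{bbfr}, the log-densities are $\lambda_i^T\phi$ up to constants, for a dictionary $\phi$ of $m$ functions. Our $r$ is then the rank of $\Lambda=[\lambda_1,\ldots,\lambda_N]$ after the mean column is subtracted.

With $n$ fixed and $N$ large, we wish to $1)$ recover the rank $r\ge1$ exactly and $2)$ estimate the family. Let $P_\theta$ be the orthogonal projection of $L^2(\X)$ onto $V_\theta$, and let $K_\theta$ be its integral kernel. We use the following metric on families:
\begin{align}\label{eq:loss}
\Delta(\theta,\theta')={}&\|K_\theta-K_{\theta'}\|_{L^1(\X^2)}\nonumber\\
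&+\|(I-P_\theta)\psi_0-(I-P_{\theta'})\psi_0'\|_1 .
\end{align}
Every $g\in\psi_0+V_\theta$ is within $\max(1,\|g\|_\infty)\Delta$ in $L^1$ of the member $(I-P_{\theta'})\psi_0'+P_{\theta'}g$ of the other family. Throughout, primes mark a second model and $D$ denotes a Jacobian.

\section{Maximum entropy framework for bags of bounded size}
Small bags cannot be fitted one at a time. For example, take $d=1$ and $\phi(z)=(z,\ldots,z^m)$ with $m\ge2n$. The likelihood of a bag is unbounded along the direction $-\prod_j(z-x_j)^2$, so the center of the confidence set of \cite{bbfr} does not exist. We work instead with the mixture (\ref{eq:bag}), in the manner of Kiefer and Wolfowitz \cite{kw}.

\subsection{The bag density}
For a function $u$ on $\X$ and a tuple $x$ of any length, write $u[x]=\sum_j u(x_j)$. The Jacobian of this sum is the block row $Du[x]=(Du(x_1),Du(x_2),\ldots)$. Put $d\mu=e^{-nZ}d\pi$ and
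\[
L(s)=\int e^{\beta^Ts}d\mu(\beta),\quad \ell=\log L,\quad b=\nabla\ell .
\]
Then
\begin{equation}\label{eq:logf}
\log f_\theta(x)=\psi_0[x]+\ell(\psi[x]).
\end{equation}
The vector $b(\psi[x])$ is the posterior mean of $\beta$, and $H=\nabla^2\ell$ is its posterior covariance. For a reduced model, $H$ is positive definite everywhere, so $b$ is an open map of $\R^r$.

\subsection{The filling number}
Let $V\subset C^1(\X)$ have basis $1,\gamma_1,\ldots,\gamma_q$. Its \emph{filling number} $k(V)$ is the least $j$ such that $D\gamma[x]$ has rank $q$ at some $x\in\X^j$. Such a point can be taken in the interior. For every $j\ge k(V)$, the set of sums $\gamma[x]$, $x\in\X^j$, contains an open subset of $\R^q$. The next lemma is the calculation behind the Darmois--Koopman--Pitman theorem \cite{koopman}.

\begin{lemma}\label{le:fill}
If $u\in C^1(\X)\setminus V$, then $D(\gamma,u)[x]$ has rank $q+1$ at some $x\in\X^{k(V)+1}$.
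\end{lemma}
\begin{IEEEproof}
Fix $y\in\X^{k(V)}$ with $\rank D\gamma[y]=q$. If the claim fails, then for every $z\in\X$ there is a vector $a$ with $Du[y]=a^TD\gamma[y]$ and $Du(z)=a^TD\gamma(z)$. The first equation determines $a$, so $a$ does not depend on $z$. Since $\X$ is connected, $u-a^T\gamma$ is constant, a contradiction.
\end{IEEEproof}

We write $k=k(V_\theta)$. Counting columns and applying Lemma~\ref{le:fill} inductively give
\begin{equation}\label{eq:k}
\lceil r/d\rceil\le k\le r .
\end{equation}
The upper value occurs whenever the features depend on one coordinate.

The lower value occurs for the random Fourier dictionary of \cite{bbfr}, whose entries are $\sin(g_i^Tz)$ and $\cos(g_i^Tz)$ for $i\le m/2$. Suppose $m\ge2r$ and fix $j=\lceil r/d\rceil$ distinct interior points $x_l$. The gradient of $\sum_l\sin(g^Tx_l)$ is $(g\cos(g^Tx_l))_{l\le j}$, and its $jd$ coordinates are linearly independent analytic functions of $g$. Hence $\rank D\phi[x]\ge r$ for almost all frequencies. It follows that $\psi=A^T\phi$ has $k=\lceil r/d\rceil$ for almost every $A\in\R^{m\times r}$.

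\begin{lemma}\label{le:rigid}
Let $\theta,\theta'$ be reduced, with $f_\theta=f_{\theta'}$ and $n\ge k+1$. Suppose that $\rank D(\psi,\psi')[x]\le r$ for all $x\in\X^{k+1}$. Then $\Pi_{\theta'}=\Pi_\theta$.
\end{lemma}
\begin{IEEEproof}
By Lemma~\ref{le:fill}, each $\psi_i'$ belongs to $V_\theta$. Let $1,\gamma$ be a basis of $V_\theta+\R(\psi_0'-\psi_0)$. By Lemma~\ref{le:fill} again, this space has filling number at most $k+1\le n$. Both populations can be written with base $\psi_0$ and features $\gamma$. By (\ref{eq:logf}), the two resulting Laplace transforms agree on an open set. They are entire functions, so the two mixing laws agree.
\end{IEEEproof}

\section{Identification in the space of distributions}
\subsection{Arbitrary mixing laws}
\begin{theorem}\label{th:all}
Let $\theta$ and $\theta'$ be reduced models of ranks $r$ and $r'$ with $f_\theta=f_{\theta'}$.
\begin{itemize}
\item[(a)] If $n\ge2k$, then $r'\ge r$.
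\item[(b)] If $n\ge2k+1$ and $r'\le r$, then $\Pi_{\theta'}=\Pi_\theta$.
\item[(c)] If $n\ge2k+2$, then $\Pi_\theta$ is the only law of a random probability measure on $\X$ that has bag density $f_\theta$.
\end{itemize}
For all $r,d\ge1$, each statement fails with one instance fewer for some model with analytic features and $k=r$.
\end{theorem}

The proof is in Appendix~\ref{ap:all}. By (\ref{eq:k}), the smallest rank that explains the bag distribution is always the true rank when $n\ge2r$, and no smaller bag size has this property. A mixture of $M$ positive $C^1$ densities has rank at most $M-1$. For such densities, (b) and (c) therefore contain the bounds $2M-1$ and $2M$ of \cite{vs}, but they also apply to infinitely many components. Our counterexamples adapt those of \cite{vs}. The proof of (b) resembles the Anderson--Rubin argument in factor analysis \cite{ar}. Part (c) applies the isometry argument of \cite{byl} to blocks of $k$ instances.

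\subsection{Generic mixing laws}
The counterexamples use special mixing laws. For all laws outside a thin set, about half as many instances suffice.

Fix $n$, $\psi_0$, and $\psi$, and let $\Sigma$ be the countable set of values $\psi[x]$ at points $x\in\X^n$ with rational coordinates. We call $\pi$ \emph{generic} if the numbers $b_i(s)$, for $s\in\Sigma$ and $i\le r$, are algebraically independent over $\mathbb{Q}$. This type of definition is standard in rigidity theory \cite{connelly}.

\begin{proposition}\label{pr:generic}
Let $B\subset\R^r$ be a closed ball. The generic laws form a dense $G_\delta$ set among the laws on $B$ with the weak topology, and also among the continuous densities on $B$ with the uniform norm. If $\pi_1$ is generic and $\pi_0$ is arbitrary, then $(1-t)\pi_0+t\pi_1$ is generic for all but countably many $t\in[0,1]$.
\end{proposition}

\begin{theorem}\label{th:generic}
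Let $\theta$ and $\theta'$ be reduced models of ranks $r$ and $r'$ with $f_\theta=f_{\theta'}$, and let $\pi$ be generic.
\begin{itemize}
\item[(a)] If $n\ge\max(k,2)$, then $r'\ge r$.
\item[(b)] If $n\ge k+1$ and $r'\le r$, then $\Pi_{\theta'}=\Pi_\theta$.
\end{itemize}
\end{theorem}

Both statements are proved in Appendix~\ref{ap:generic}. Neither the features nor the competitor $\theta'$ need be generic. For the Fourier families above with $r\le d$, \emph{two} instances per bag identify the whole population under a generic law, and three do so under every law.

The proof is a count. Let two instances range over $M$ points each. A different family would impose a linear relation on the posterior mean at each of the $M^2$ resulting bags. Its features supply only $O(M)$ numbers from which to form the coefficients of these relations.

\subsection{Stability of the family}
Fix a compact set $\F\subset C^1(\X)$ and a radius $R>0$. Let $\Theta_r$ be the set of models of order $r$ with $\psi_0,\ldots,\psi_r\in\F$ and $\pi$ supported in $\{\|\beta\|\le R\}$. It is compact for the $C^1$ and weak topologies, and $\theta\mapsto f_\theta$ is continuous in the uniform norm. We call a reduced model \emph{regular} if
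\[
n\ge2k+1,\quad\text{or}\quad n\ge k+1\text{ and $\pi$ is generic.}
\]

\begin{theorem}\label{th:stable}
Every regular model in $\Theta_r$ has a neighborhood $U\subset\Theta_r$ and a constant $C$ such that
\[
\Delta(\theta,\theta')\le C\,\|f_\theta-f_{\theta'}\|_1
\]
for all $\theta\in U$ and all $\theta'\in\Theta_r$.
\end{theorem}

The proof is in Appendix~\ref{ap:stable}. The mixing law enters (\ref{eq:logf}) only through a Laplace transform on a bounded set, and inverting that transform is ill-posed. Theorem~\ref{th:stable} shows that the family is unaffected by this, even when $\F$ is infinite-dimensional.

The members of $U$ need not be generic. For fixed features and $n\ge k+1$, the bound thus holds on a weakly open and dense set of mixing laws. For $n\ge2r+1$, one constant serves any compact set of reduced models.

\section{Confidence-constrained maximum entropy with bounded bags}
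\subsection{The confidence set}
We keep the principle of \cite{bbfr} and change the confidence set, using the sets of Yatracos \cite{yatracos}. For $j,l\ge1$, let $\mathcal{N}_{j,l}$ be a smallest $2^{-l}$-net of $\{f_\theta:\theta\in\Theta_j\}$ in $L^1$, chosen within that set. Let $\mathcal{A}_{j,l}$ consist of the sets $\{f>f'\}$ with $f,f'\in\mathcal{N}_{j,l}$. Given $\delta\in(0,1)$, put
\[
\epsilon_{j,l}=\sqrt{\frac{\log\big(2^{j+l+1}|\mathcal{N}_{j,l}|^2/\delta\big)}{2N}} .
\]
Let $\hat P$ be the empirical distribution of the bags. We solve
\begin{align}\label{eq:cme}
\text{minimize}\quad&\text{order}(\theta'),\qquad\theta'\in\textstyle\bigcup_{j\ge0}\Theta_j,\nonumber\\
\text{subject to}\quad&\Big|\int_Af_{\theta'}-\hat P(A)\Big|\le\epsilon_{j,l}\\
&\text{for all }j,l\ge1\text{ and }A\in\mathcal{A}_{j,l}.\nonumber
\end{align}
The only inputs are the model class and the confidence level.

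\subsection{Exact rank recovery and rate}
Define $\rho_N=\inf_{l\ge1}(2^{-l}+\epsilon_{r,l})$.

\begin{theorem}\label{th:cme}
Let $\theta^0\in\Theta_r$ be regular. There are a neighborhood $U$ of $\theta^0$ and constants $c,C>0$, independent of $N\ge2$ and $\delta$, with the following property. If the true model $\theta$ is in $U$ and $\rho_N\le c$, then with probability at least $1-\delta$, problem (\ref{eq:cme}) is feasible and every solution $\hat\theta$ is reduced and satisfies
\[
\rank(\hat\theta)=r,\qquad\Delta(\theta,\hat\theta)\le C\rho_N .
\]
For the rank conclusion, it suffices that $\theta^0$ meet the hypothesis of Theorem~\ref{th:all}(a) or \ref{th:generic}(a). If $\F$ lies in the span of a fixed finite dictionary, then
\begin{equation}\label{eq:rate1}
\rho_N\le C\sqrt{\big((\log N)^{r+1}+\log(1/\delta)\big)/N}.
\end{equation}
If $\F$ is a closed H\"older ball of order $\nu>1$, then
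\begin{equation}\label{eq:rate2}
\rho_N\le C\Big(N^{-\frac{\nu}{2\nu+d}}+\sqrt{\log(1/\delta)/N}\Big).
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{ap:cme}. The theorem applies to fixed parameters as soon as their empirical distribution is weakly close to the mixing law of $\theta^0$. Taking $\delta=e^{-c'N}$ with a small $c'$ makes the probability of a wrong rank exponentially small. The exponent in (\ref{eq:rate2}) involves the dimension $d$ of one instance, although a bag has dimension $nd$.

\subsection{Optimality of the rate and of the bag size}
\begin{theorem}\label{th:lower}
Let the bag parameters be i.i.d.
\begin{itemize}
\item[(a)] Let $\F$ be a H\"older ball of order $\nu>1$. Let $\theta^0\in\Theta_r$ be reduced, with first feature strictly inside the ball, and let $U$ be a neighborhood of $\theta^0$. For every $n$ there is $c>0$ such that, for large $N$, every estimator satisfies
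\[
\sup_{\theta\in U}\Pr\big(\Delta(\theta,\hat\theta)\ge cN^{-\frac{\nu}{2\nu+d}}\big)\ge\tfrac12 ,
\]
even if it also observes $\beta_1,\ldots,\beta_N$.
\item[(b)] Let $n\le r$, $\psi_0=0$, and $\psi=(\tau,\tau^2,\ldots,\tau^r)$, where $\tau$ is the first coordinate. Let $\pi$ dominate a positive multiple of Lebesgue measure on some cube. For every $a>0$ there are models $\theta_N\to\theta=(0,\psi,\pi)$, with features in $\spn\{\tau,\ldots,\tau^{r+1}\}$, such that $\Delta(\theta,\theta_N)\ge N^{-a}$ for large $N$, while the total variation distance between the two laws of $N$ bags tends to zero.
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{ap:lower}. By (a), not knowing the bag parameters costs at most a constant factor at a regular model. Part (b) applies to every continuous mixing density, including the generic ones. For that family and a generic continuous density, one additional instance per bag, from $r$ to $r+1$, changes the best locally uniform rate from slower than every power of $N$ to $N^{-1/2}$ up to logarithms.

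\section{Conclusion}
We showed that a shared ME family of rank $r$ can be learned from bags of bounded size. The exact bag size that works for all families is $2r+1$ under arbitrary mixing laws and $r+1$ under generic ones. At these sizes, confidence-constrained rank minimization finds the true rank and estimates the family at the optimal rate.

Several questions remain. Our guarantees are statistical: we give no efficient algorithm for (\ref{eq:cme}), and we do not analyze the nuclear norm relaxation of \cite{bbfr}. The constant in Theorem~\ref{th:stable} comes from compactness and is not explicit. Finally, the thresholds are sharp over the class of all families, and a particular family may admit smaller bags.

\appendices
\section{Proof of identification for arbitrary mixing laws}\label{ap:all}
By (\ref{eq:logf}), the equality $f_\theta=f_{\theta'}$ reads
\begin{equation}\label{eq:equal}
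\ell(\psi[x])=\ell'(\psi'[x])+v[x],\qquad v=\psi_0'-\psi_0 .
\end{equation}
Take two disjoint blocks $x$ and $y$ of a bag and differentiate once in each. The additive term disappears, and only first derivatives of the features are needed:
\begin{equation}\label{eq:cross}
D\psi[y]^TH\,D\psi[x]=D\psi'[y]^TH'\,D\psi'[x].
\end{equation}
Here $H$ and $H'$ are positive definite and are evaluated at the sums over the whole bag. Fix $y\in\X^k$ with $\rank D\psi[y]=r$.

\subsection{Parts (a) and (b)}
If $n\ge2k$, take $x=y$. The left side of (\ref{eq:cross}) has rank $r$, and the right side has rank at most $r'$. This proves (a).

If $n\ge2k+1$, take any $x\in\X^{k+1}$. The matrix $D\psi[y]^TH$ is injective, so $\ker D\psi'[x]\subset\ker D\psi[x]$. Hence $\rank D(\psi,\psi')[x]\le r'\le r$, and Lemma~\ref{le:rigid} gives (b).

\subsection{Part (c)}
Let $\Pi=\Pi_\theta$, and let $\Pi'$ be a law on probability measures with the same bag distribution. For $g\in C(\X^j)$, put $\hat g(Q)=\int g\,dQ^{\otimes j}$. Let $\mathcal{H}_j$ be the closure of these functions in $L^2(\Pi)$.

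If $w\in L^2(\Pi)$ is orthogonal to $\mathcal{H}_k$, then
\[
\int w(p_\beta)\,e^{\beta^T\psi[x]-kZ(\beta)}d\pi(\beta)=0\quad\text{for all }x\in\X^k .
\]
This Laplace transform vanishes on an open set, so $w=0$. Thus $\mathcal{H}_k=\mathcal{H}_{k+1}=L^2(\Pi)$.

Since $n\ge2k+2$, the functions $\hat g$ with $g\in C(\X^{k+1})$ have the same inner products under $\Pi$ and $\Pi'$. The map $\hat g\mapsto\hat g$ therefore extends to an isometry $T:L^2(\Pi)\to L^2(\Pi')$ with $T1=1$. For $a\in C(\X)$, the identity $T(\hat aw)=\hat a\,Tw$ holds when $w=\hat g$ with $g\in C(\X^k)$, and hence for all $w$. So $T$ maps every product $\hat a_1\cdots\hat a_l$ to the same product. Taking inner products with $1$ shows that these products have equal means under $\Pi$ and $\Pi'$. The Stone--Weierstrass theorem gives $\Pi'=\Pi$.

\subsection{Sharpness}
Let $\tau$ be the first coordinate and $q_a=1+a(2\tau-1)$ for $a\in(0,1)$. The constant $1$ and the functions $\log q_a$ are linearly independent, because the derivatives of the latter have distinct poles. A population supported on $j+1$ of these densities therefore has rank $j$ and filling number $j$.

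Put $a_i=(i+1)/(n+3)$ for $0\le i\le n+1$, and give $q_{a_i}$ the weight $2^{-n}\binom{n+1}{i}$. The even indices define one population and the odd indices another. The product $\prod_{j\le n}q_a(x_j)$ is a polynomial of degree at most $n$ in $a$, so its finite difference of order $n+1$ vanishes. The two populations thus have the same bag density and different families. Their ranks are $(r,r-1)$ for $n=2r-1$, $(r,r)$ for $n=2r$, and $(r+1,r)$ for $n=2r+1$.\hfill$\blacksquare$

\section{Proof of identification for generic mixing laws}\label{ap:generic}
\subsection{Proof of Proposition~\ref{pr:generic}}
Fix distinct $s_1,\ldots,s_J\in\Sigma$. The functions $e^{\beta^Ts_j-nZ(\beta)}$ and $\beta_ie^{\beta^Ts_j-nZ(\beta)}$ are linearly independent on $B$. Their integrals against finite positive measures form a convex cone that spans $\R^{J(r+1)}$, so this cone has interior points. The coordinates of $b(s_j)$ are ratios of these integrals and do not change when the measure is rescaled. Hence $(b(s_1),\ldots,b(s_J))$ covers an open set as $\pi$ varies.

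Let $G$ be a nonzero polynomial with rational coefficients. The expression
\[
G\big(b(s_1),\ldots,b(s_J)\big)\prod_jL(s_j)^{\deg G}
\]
is a polynomial in the above integrals, and it is nonzero for some $\pi$. Its zero set is weakly closed. It meets a segment in finitely many points if one endpoint lies outside it. Continuous densities are weakly dense, so one of them lies outside it. The zero set is therefore closed and nowhere dense in both topologies. The nongeneric laws are the union of countably many such sets. Baire's theorem and the segment property give the claims.\hfill$\blacksquare$

\subsection{The counting lemma}
Let $\X_+=\{z:D\psi(z)\ne0\}$ and $\tilde b=(1,b)$.

\begin{lemma}\label{le:count}
Let $\pi$ be generic, let $n\ge2$, and let $a:\X\to\R^q$ be any map. Let $\mathbb{K}_x$ be the field generated over $\mathbb{Q}$ by the entries of $a(x_1),\ldots,a(x_n)$. For a dense set of $x\in\X_+^n$, the coordinates of $\tilde b(\psi[x])$ are linearly independent over $\mathbb{K}_x$.
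\end{lemma}
\begin{IEEEproof}
Suppose they are dependent throughout a product of open balls $O_1\times\cdots\times O_n\subset\X_+^n$. On each ball, $\psi$ is continuous and nonconstant, so it takes infinitely many values at rational points. Choose $M$ rational points of $O_1$ with distinct values of $\psi$. Then choose $M$ rational points of $O_2$ one at a time, each avoiding finitely many values of $\psi$, so that all $M^2$ pairwise sums are distinct. Fix one rational point in each remaining ball. This gives $M^2$ bags with distinct $\psi[x]\in\Sigma$.

The values of $a$ at the chosen points generate a field $\mathbb{K}$ of transcendence degree at most $q(2M+n)$. At each bag, one coordinate of $b(\psi[x])$ lies in the field generated by $\mathbb{K}$ and the other $r-1$ coordinates. All $rM^2$ coordinates are algebraically independent, so
\[
rM^2\le q(2M+n)+(r-1)M^2 .
\]
This is false for large $M$.
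\end{IEEEproof}

\subsection{Proof of Theorem~\ref{th:generic}}
Differentiating (\ref{eq:equal}) along $\xi\in\ker D\psi'[x]$ gives
\begin{equation}\label{eq:relation}
b(\psi[x])^TD\psi[x]\,\xi=Dv[x]\,\xi .
\end{equation}
Apply Lemma~\ref{le:count} with $a=(D\psi,D\psi',Dv)$. By Gaussian elimination, $\ker D\psi'[x]$ has a basis with entries in $\mathbb{K}_x$. For a basis vector, (\ref{eq:relation}) is a linear relation over $\mathbb{K}_x$. On the dense set of the lemma, it forces $D\psi[x]\xi=0$. There we obtain
\begin{equation}\label{eq:rankbound}
\rank D(\psi,\psi')[x]\le r' .
\end{equation}
This condition is closed, so it holds on all of $\X_+^n$.

Next use (\ref{eq:cross}) with both blocks equal to one instance $z$. It shows that $D\psi(z)=0$ implies $D\psi'(z)=0$. Instances outside $\X_+$ thus contribute zero columns, and replacing them by points of $\X_+$ cannot lower the rank. Hence (\ref{eq:rankbound}) holds on $\X^n$, and also for shorter tuples. For $n\ge k$ it gives $r\le r'$. For $n\ge k+1$ and $r'\le r$, Lemma~\ref{le:rigid} applies.\hfill$\blacksquare$

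\section{Proof of the Lipschitz inverse bound}\label{ap:stable}
We argue by contradiction, as follows.
\begin{itemize}
\item Linearize along a sequence that violates the bound, treating the change of mixing law as an arbitrary function of $\psi[x]$.
\item Average over $n-1$ instances to show that the normalized feature errors converge strongly.
\item Show that the limit is zero.
\end{itemize}
Let $\theta=(\psi_0,\psi,\pi)$ be the regular model. If Theorem~\ref{th:stable} fails, there are $\theta_t\to\theta$ and $\theta_t'\in\Theta_r$ with $\Delta_t=\Delta(\theta_t,\theta_t')>0$ and
\[
\|f_{\theta_t}-f_{\theta_t'}\|_1=o(\Delta_t).
\]
The metric $\Delta$ is bounded on $\Theta_r$, since projection kernels have $L^2$ norm at most $\sqrt{r+1}$. Along a subsequence, $\theta_t'\to\theta'$ with $f_{\theta'}=f_\theta$. Theorem~\ref{th:all}(b) or \ref{th:generic}(b), applied to a reduction of $\theta'$, gives $\Pi_{\theta'}=\Pi_\theta$. So $\theta'$ is itself reduced and has the same family as $\theta$.

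\subsection{Linearization}
Write $P_t=P_{\theta_t}$ and $P_t\psi_t'=A_t\psi_t+a_t$. The matrices $A_t$ converge to an invertible matrix. Replace $\psi_t'$ by $A_t^{-1}(\psi_t'-a_t)$. Then subtract from $\psi_{0,t}'$ a combination of $1$ and the new features, so that
\[
\psi_t'=\psi_t+u_t,\qquad\psi_{0,t}'=\psi_{0,t}+v_t,
\]
with $P_tu_t=0$ and $P_tv_t=0$. Compensate by the corresponding affine change of $\beta$. This alters neither $f_{\theta_t'}$ nor $\Delta_t$.

The affine changes converge, so the new mixing laws have supports in a fixed ball. Also $u_t,v_t\to0$ uniformly. Since $\Pi_{\theta'}=\Pi_\theta$, the new mixing laws converge weakly to $\pi$. Hence $\nabla\ell_t'\to b$ locally uniformly.

Let $\eta_t=\|(v_t,u_t)\|_1$. The features are uniformly bounded and their Gram matrices have bounded inverses. The formula for a projection kernel in terms of a Gram matrix then gives $\Delta_t\le C\eta_t$. The bag densities are uniformly bounded below, so
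\[
\log\frac{f_{\theta_t'}}{f_{\theta_t}}(x)=v_t[x]+\ell_t'(\psi_t[x]+u_t[x])-\ell_t(\psi_t[x])
\]
is $o(\eta_t)$ in $L^1$. By the mean value theorem,
\begin{align*}
&\ell_t'(\psi_t[x]+u_t[x])-\ell_t'(\psi_t[x])\\
&\qquad=\big(b(\psi_t[x])+o(1)\big)^Tu_t[x]
\end{align*}
uniformly in $x$. Put $w_t=(v_t,u_t)/\eta_t$ and $c_t=(\ell_t'-\ell_t)/\eta_t$. Then $\|w_t\|_1=1$, $P_tw_t=0$, and
\begin{equation}\label{eq:lin}
\tilde b(\psi_t[x])^Tw_t[x]+c_t(\psi_t[x])\to0\quad\text{in }L^1(\X^n).
\end{equation}

\subsection{Strong convergence}
We use the following charts twice. Suppose $D\psi[y^0]$ has rank $r$ at an interior point $y^0\in\X^j$. Complete $\psi[y]$ to a local coordinate system by $jd-r$ of the coordinates of $y$. Since $\psi_t\to\psi$ in $C^1$, the inverse function theorem gives a ball $E$ centered at $s_0=\psi[y^0]$, a box $E'$, and, for large $t$, injective $C^1$ maps
\[
Y_t:E\times E'\to\X^j,\qquad\psi_t[Y_t(s,\zeta)]=s .
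\]
Their Jacobian determinants are bounded away from zero and infinity, and they converge uniformly to the corresponding chart $Y$ for $\psi$. If $jd=r$, then $E'$ is a point.

First take $j=n-1\ge k$. Substitute $x=(z,Y_t(s,\zeta))$ in (\ref{eq:lin}) and average over $\zeta$. We obtain
\begin{equation}\label{eq:avg}
\tilde b(\psi_t(z)+s)^T\big(w_t(z)+g_t(s)\big)+c_t(\psi_t(z)+s)\to0
\end{equation}
in $L^1(\X\times E)$. Here $g_t(s)$ is the average of $w_t[Y_t(s,\zeta)]$, and it is bounded in $L^1(E)$. In particular,
\begin{equation}\label{eq:cbound}
\int_\X\int_E|c_t(\psi_t(z)+s)|\,ds\,dz\le C .
\end{equation}

Let $4h$ be the radius of $E$, and let $E_0$ be the concentric ball of radius $h$. Let $\Omega$ be the open $h$-neighborhood of $\psi(\X)$. For $a\in\Omega$ and large $t$, the set $\{z:\|\psi_t(z)-a\|<3h\}$ has measure bounded below, uniformly in $a$ and $t$, by uniform continuity of $\psi$. For each such $z$ we have $a+E_0\subset\psi_t(z)+E$. Thus (\ref{eq:cbound}) gives
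\begin{equation}\label{eq:clocal}
\sup_{a\in\Omega}\int_{a+E_0}|c_t(s)|\,ds\le C .
\end{equation}

Choose a nonzero smooth $\chi\ge0$ with compact support in $E_0$. Put $\Gamma=\tilde b\tilde b^T$ and define
\begin{align*}
M(a)&=\int\Gamma(a+s)\chi(s)\,ds,\\
\Phi_t(a)&=\int\Gamma(a+s)g_t(s)\chi(s)\,ds\\
&\quad+\int\tilde b(s)c_t(s)\chi(s-a)\,ds .
\end{align*}
Multiply (\ref{eq:avg}) by $\tilde b(\psi_t(z)+s)\chi(s)$ and integrate in $s$:
\[
M(\psi_t(z))\,w_t(z)+\Phi_t(\psi_t(z))\to0\quad\text{in }L^1(\X).
\]
The matrix $M(a)$ is smooth in $a$. It is positive definite because $b$ is an open map. Derivatives of $\Phi_t$ fall only on $\Gamma$ and $\chi$. By (\ref{eq:clocal}) and the bound on $g_t$, derivatives of each order are bounded on $\Omega$, uniformly in $t$. By the Arzel\`a--Ascoli theorem, a subsequence of $\Phi_t$ converges locally uniformly to a smooth $\Phi$. Therefore
\[
w_t\to w=-(M^{-1}\Phi)\circ\psi\quad\text{in }L^1(\X).
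\]
The limit is $C^1$ and has $Dw=0$ outside $\X_+$. It satisfies $\|w\|_1=1$ and $P_\theta w=0$. In particular, some component $w^*$ of $w$ is not in $V_\theta$.

\subsection{The limit equation}
Let $F(x)=\tilde b(\psi[x])^Tw[x]$. By (\ref{eq:lin}), $F(x)+c_t(\psi_t[x])\to0$ in $L^1$. Use the charts with $j=n$ at any interior point where $D\psi[x]$ has rank $r$. Then $F(Y(s,\zeta))+c_t(s)\to0$ in $L^1(E\times E')$, so $F\circ Y$ does not depend on $\zeta$. Differentiating in $\zeta$ gives, at every such point,
\begin{equation}\label{eq:limit}
\tilde b(\psi[x])^TDw[x]\,\xi=0\quad\text{for all }\xi\in\ker D\psi[x].
\end{equation}

Suppose first that $n\ge2k+1$. By Lemma~\ref{le:fill}, $D(\psi,w^*)[x]$ has rank $r+1$ at some interior $x\in\X^{k+1}$. So there is $\xi\in\ker D\psi[x]$ with $e=Dw[x]\xi\ne0$. Apply (\ref{eq:limit}) to the bag $(x,y)$ and the direction $(\xi,0)$, where $y\in\X^{n-k-1}$ is interior. It gives
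\[
\tilde b(\psi[x]+\psi[y])^Te=0 .
\]
Since $n-k-1\ge k$, the sums $\psi[y]$ cover an open set. As $b$ is open, $e=0$, a contradiction.

Suppose next that $n\ge k+1$ and $\pi$ is generic. Consider the interior points of $\X_+^n$ where $D(\psi,w^*)[x]$ has rank $r+1$. They form an open set. It is nonempty by Lemma~\ref{le:fill}, because instances outside $\X_+$ contribute zero columns and can be replaced. Choose $x$ in this set by Lemma~\ref{le:count}, with $a=(D\psi,Dw)$. The kernel of $D\psi[x]$ has a basis with entries in $\mathbb{K}_x$, and some basis vector has $Dw[x]\xi\ne0$. Then (\ref{eq:limit}) is a nontrivial linear relation over $\mathbb{K}_x$, a contradiction.\hfill$\blacksquare$

\section{Proof of the guarantee for CME}\label{ap:cme}
\subsection{Coverage and error}
The bags are independent and $E[\hat P(A)]=\int_Af_\theta$. By Hoeffding's inequality, the true model violates a constraint at level $(j,l)$ with probability at most $2^{-j-l}\delta$. So it is feasible with probability at least $1-\delta$. On that event, every solution $\hat\theta$ has order at most $r$. By appending features with coefficient zero, we regard it as an element of $\Theta_r$.

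Take $f,f'\in\mathcal{N}_{r,l}$ within $2^{-l}$ of $f_\theta$ and $f_{\hat\theta}$, and let $A=\{f>f'\}$. Both models are feasible, so
\[
\|f-f'\|_1=2\int_A(f-f')\le2\,(2^{-l}+2\epsilon_{r,l}).
\]
Adding the two approximation errors and optimizing over $l$ gives
\begin{equation}\label{eq:l1}
\|f_\theta-f_{\hat\theta}\|_1\le4\rho_N .
\end{equation}

The nonreduced models form a compact subset of $\Theta_r$, defined by the vanishing of a Gram or covariance determinant. By Theorem~\ref{th:all}(a) or \ref{th:generic}(a), none of them has bag density $f_{\theta^0}$. Their bag densities therefore stay a fixed positive distance from $f_\theta$ for all $\theta$ near $\theta^0$. For small $\rho_N$, (\ref{eq:l1}) forces $\hat\theta$ to be reduced and of order $r$. Theorem~\ref{th:stable} and (\ref{eq:l1}) give the bound on $\Delta$.

\subsection{Size of the nets}
On $\Theta_r$, the sums $\psi[x]$ and the masses and supports of the measures $\mu$ are uniformly bounded. For small $\eta$, the Taylor polynomial of $L$ of degree $J=\lceil C\log(1/\eta)\rceil$ has error at most $\eta$ on the relevant set. Suppose two models have all $r+1$ functions within $\eta$ uniformly, and all moments of $\mu$ up to order $J$ within $\eta$. Then their bag densities are within $C\eta$.

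There are at most $(J+1)^r$ such moments, each bounded by $C^J$. Let $\mathcal{E}(\eta)$ be the logarithm of the covering number of $\F$ in the uniform norm. We obtain
\[
\log|\mathcal{N}_{r,l}|\le(r+1)\,\mathcal{E}(c2^{-l})+Cl^{r+1}.
\]
For a finite dictionary, $\mathcal{E}(\eta)\le C\log(1/\eta)$, and $2^{-l}\asymp N^{-1/2}$ gives (\ref{eq:rate1}). For a H\"older ball, $\mathcal{E}(\eta)\le C\eta^{-d/\nu}$ by \cite[Theorem~2.7.1]{vw}, and $2^{-l}\asymp N^{-\nu/(2\nu+d)}$ gives (\ref{eq:rate2}).\hfill$\blacksquare$

\section{Proof of the lower bounds}\label{ap:lower}
For any two models and any $g\in V_\theta$, we have $(P_\theta-P_{\theta'})g=(I-P_{\theta'})g$. Hence
\begin{equation}\label{eq:sep}
\|(I-P_{\theta'})g\|_1\le\|g\|_\infty\,\Delta(\theta,\theta').
\end{equation}

\subsection{Part (a)}
We use the usual construction \cite[Chapter~2]{tsybakov}. Divide $\X$ into cubes of side $h$. In each cube, place a rescaled copy of a fixed smooth bump with mean zero and height $c_0h^\nu$. Add any subset of these bumps to the first feature of $\theta^0$. For small $c_0$ and $h$, all resulting models lie in $U$, because $\nu>1$.

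The Varshamov--Gilbert bound gives $\exp(ch^{-d})$ such models whose first features differ pairwise by functions $u$ with $\|u\|_1\ge ch^\nu$. The projection kernels are uniformly Lipschitz and the bumps have mean zero, so $\|P_{\theta'}u\|_1\le Ch\|u\|_1$. By (\ref{eq:sep}) with $g=\psi_1$, the models are separated by $c'h^\nu$ in $\Delta$.

For every $\beta$, the log-densities of two models differ uniformly by $O(h^\nu)$. The Kullback--Leibler divergence between the laws of $(\beta_i,X_i)_{i\le N}$ is thus at most $CNnh^{2\nu}$. Take $h$ to be a small multiple of $N^{-1/(2\nu+d)}$ and apply Fano's inequality.

\subsection{Part (b)}
It suffices to treat $n=r$, since smaller bags are marginals. Let $e_r$ be the last unit vector and $\psi^\varepsilon=\psi+\varepsilon\tau^{r+1}e_r$. By Newton's identities, the power sum of degree $r+1$ in $r$ variables is a polynomial $G$ in the first $r$ power sums. So
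\[
\psi^\varepsilon[x]=s+\varepsilon G(s)e_r,\qquad s=\psi[x].
\]
Fix an integer $M>2/a$. We compensate for this change of features, up to order $\varepsilon^M$, by a change of mixing law.

Put $L_0=L$ and define recursively
\[
L_i=-\sum_{j=1}^i\frac{G^j}{j!}\,\partial_r^jL_{i-j},\qquad
\tilde L=\sum_{i=1}^M\varepsilon^{i-1}L_i .
\]
Taylor's formula gives, uniformly for bounded $s$,
\begin{equation}\label{eq:formal}
(L+\varepsilon\tilde L)\big(s+\varepsilon G(s)e_r\big)=L(s)+O(\varepsilon^{M+1}).
\end{equation}
Each $L_i$ is a finite sum of polynomials times derivatives of $L$. Since $\mu$ has compact support, $|\partial^\alpha\tilde L(0)|\le C^{1+|\alpha|}$ for all multi-indices $\alpha$ and all $\varepsilon\in(0,1)$.

Let $Q$ be a cube on which $\mu$ dominates a positive multiple of Lebesgue measure. For $J\ge1$, there is a polynomial $g$ with
\[
\int_Q\beta^\alpha g(\beta)\,d\beta=\partial^\alpha\tilde L(0)\ \ (|\alpha|\le J),\qquad\sup_Q|g|\le C_1^J ,
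\]
where $C_1>1$ does not depend on $J$ or $\varepsilon$. To see this, expand $g$ in the orthonormal Legendre polynomials of $Q$ of total degree at most $J$. Their number, their monomial coefficients, and their suprema are all at most exponential in $J$.

The Laplace transform of $g1_Q$ and the function $\tilde L$ have the same Taylor polynomial of degree $J$. On a fixed bounded set, they therefore differ by at most $C_2^J/J!$. Choose $J=\lfloor\log(1/\varepsilon)/(2\log C_1)\rfloor$. Then
\[
\varepsilon\sup_Q|g|\le\sqrt\varepsilon,\qquad C_2^J/J!=O(\varepsilon^M).
\]
For small $\varepsilon$, the measure $\mu_\varepsilon=\mu+\varepsilon g1_Q\,d\beta$ is positive. By (\ref{eq:formal}),
\[
\int e^{\beta^T\psi^\varepsilon[x]}d\mu_\varepsilon(\beta)=f_\theta(x)+O(\varepsilon^M)
\]
uniformly on $\X^r$.

Let $Z_\varepsilon$ be the normalizing constant for $\psi^\varepsilon$. Integrating the last display in $x$ shows that $e^{rZ_\varepsilon}\mu_\varepsilon$ has mass $1+O(\varepsilon^M)$. Normalize it to a law $\pi_\varepsilon$. The models $\theta^\varepsilon=(0,\psi^\varepsilon,\pi_\varepsilon)$ converge to $\theta$ and satisfy $\|f_{\theta^\varepsilon}-f_\theta\|_1=O(\varepsilon^M)$. Since $\tau^{r+1}\notin V_\theta$, (\ref{eq:sep}) gives $\Delta(\theta^\varepsilon,\theta)\ge c\varepsilon$. With $\varepsilon=N^{-a/2}$, the separation exceeds $N^{-a}$ for large $N$, and the total variation distance for $N$ bags is $O(N^{1-aM/2})\to0$.\hfill$\blacksquare$

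\begin{thebibliography}{18}

\bibitem{bbfr}
B.~Behmardi, F.~Briggs, X.~Z. Fern, and R.~Raich, ``Confidence-constrained maximum entropy framework for learning from multi-instance data,'' arXiv:1603.01901, 2016.

\bibitem{qdz}
J.~Qiu, X.~Dai, and Z.~Zhu, ``Nonparametric estimation of repeated densities with heterogeneous sample sizes,'' arXiv:2012.10009, 2020.

\bibitem{ns}
J.~Neyman and E.~L. Scott, ``Consistent estimates based on partially consistent observations,'' \emph{Econometrica}, vol.~16, pp. 1--32, 1948.

\bibitem{vs}
R.~A. Vandermeulen and C.~D. Scott, ``An operator theoretic approach to nonparametric mixture models,'' \emph{The Annals of Statistics}, vol.~47, pp. 2704--2733, 2019.

\bibitem{amr}
E.~S. Allman, C.~Matias, and J.~A. Rhodes, ``Identifiability of parameters in latent structure models with many observed variables,'' \emph{The Annals of Statistics}, vol.~37, pp. 3099--3132, 2009.

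\bibitem{vsa}
R.~A. Vandermeulen and R.~Saitenmacher, ``Generalized identifiability bounds for mixture models with grouped samples,'' arXiv:2207.11164, 2022.

\bibitem{wn}
Y.~Wei and X.~Nguyen, ``Convergence of de Finetti's mixing measure in latent structure models for observed exchangeable sequences,'' arXiv:2004.05542, 2020.

\bibitem{hs}
Y.~Hu and S.~M. Schennach, ``Instrumental variable treatment of nonclassical measurement error models,'' \emph{Econometrica}, vol.~76, pp. 195--216, 2008.

\bibitem{ivae}
I.~Khemakhem, D.~P. Kingma, R.~P. Monti, and A.~Hyv\"arinen, ``Variational autoencoders and nonlinear ICA: A unifying framework,'' in \emph{Proceedings of AISTATS}, 2020.

\bibitem{rpm}
``Sufficient conditions for the identifiability of exponential-family recognition-parametrised models,'' arXiv:2612.49199.

\bibitem{byl}
L.~Bergenstr{\aa}hle, S.~Yeung-Levy, and E.~Lundberg, ``Overlap matching: Learning to measure information from grouped observations,'' arXiv:2612.20361, 2026.

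\bibitem{kw}
J.~Kiefer and J.~Wolfowitz, ``Consistency of the maximum likelihood estimator in the presence of infinitely many incidental parameters,'' \emph{The Annals of Mathematical Statistics}, vol.~27, pp. 887--906, 1956.

\bibitem{koopman}
B.~O. Koopman, ``On distributions admitting a sufficient statistic,'' \emph{Transactions of the American Mathematical Society}, vol.~39, pp. 399--409, 1936.

\bibitem{ar}
T.~W. Anderson and H.~Rubin, ``Statistical inference in factor analysis,'' in \emph{Proceedings of the Third Berkeley Symposium}, 1956, vol.~5, pp. 111--150.

\bibitem{connelly}
R.~Connelly, ``Generic global rigidity,'' \emph{Discrete \& Computational Geometry}, vol.~33, pp. 549--563, 2005.

\bibitem{yatracos}
Y.~G. Yatracos, ``Rates of convergence of minimum distance estimators and Kolmogorov's entropy,'' \emph{The Annals of Statistics}, vol.~13, pp. 768--774, 1985.

\bibitem{vw}
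A.~W. van der Vaart and J.~A. Wellner, \emph{Weak Convergence and Empirical Processes}, Springer, 1996.

\bibitem{tsybakov}
A.~B. Tsybakov, \emph{Introduction to Nonparametric Estimation}, Springer, 2009.

\end{thebibliography}
\end{document}
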